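\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\mathrm{Tr}}

\begin{document}

\title{A short proof of the Gaussian and Rayleigh decompositions of Toeplitz and Hankel $*$-limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider random Toeplitz and Hankel matrices whose real inputs are independent, with mean zero, variance one and uniformly bounded moments of each order. Bose and Vishwakarma showed that their $*$-limits are normalized sums of two variables. These are complex Gaussian for the non-symmetric Toeplitz matrix, real Gaussian for the symmetric one, and symmetrized Rayleigh for the Hankel matrix.

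We give a short proof of this theorem. Two copies of a Toeplitz matrix, placed along the diagonal, form the average of one circulant matrix and its conjugate by a diagonal sign matrix. So the second summand of the limit is a unitary conjugate of the first, and one moment computation covers all three ensembles. For iid inputs with mean zero and variance one, a convexity argument then gives the almost sure convergence of the spectral distributions of the two symmetric ensembles.
\end{abstract}

\section{Introduction}

A non-commutative probability space (NCP) is a unital $*$-algebra $\mathcal A$ together with a linear functional $\varphi$ such that $\varphi(1)=1$. The $*$-distribution of a family in $\mathcal A$ records the values of $\varphi$ on all monomials in the family and its adjoints. Convergence in $*$-distribution means convergence of each of these values. For $n\times n$ random matrices we always use $\varphi_n=n^{-1}\E\Tr$.

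We call elements of $\mathcal A$ \emph{independent standard Gaussian} if they are self-adjoint, commute, and have the joint moments of independent $N(0,1)$ random variables. We call them \emph{independent standard complex Gaussian} if they and their adjoints commute and their $*$-moments are those of independent copies of $(G_1+\iota G_2)/\sqrt2$, with $G_1,G_2$ iid $N(0,1)$. A self-adjoint $y$ is \emph{standard symmetrized Rayleigh} if its odd moments vanish and $\varphi(y^{2q})=q!$. Self-adjoint elements $y_1,\dots,y_\ell$ are \emph{half-independent} if three conditions hold: $y_ay_by_c=y_cy_by_a$ for all $a,b,c$; the squares $y_a^2$ are independent; and $\varphi$ vanishes on a monomial unless each $y_a$ occupies as many odd positions as even ones (see \cite{BCS,BHS}).

The matrices of interest are the non-symmetric Toeplitz, symmetric Toeplitz and Hankel matrices
\[
T_n=((x_{j-i})),\qquad T_{s,n}=((x_{|j-i|})),\qquad H_n=((x_{i+j})),\qquad 0\le i,j\le n-1.
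\]
\noindent\textbf{Assumption I}. The inputs $x_k$ are independent real random variables with $\E x_k=0$, $\E x_k^2=1$ and $\sup_k\E|x_k|^p<\infty$ for every $p$.
\vskip5pt

The empirical spectral distribution (ESD) $\mu(A)$ of a symmetric $n\times n$ matrix $A$ gives mass $1/n$ to each eigenvalue. A weak limit of ESDs is a limiting spectral distribution (LSD). Answering a question of Bai \cite{Bai}, Bryc, Dembo and Jiang \cite{BDJ} proved that $n^{-1/2}T_{s,n}$ and $n^{-1/2}H_n$ have almost sure (a.s.) LSDs for iid standardized inputs. Hammond and Miller \cite{HM} treated the Toeplitz case independently, and Liu and Wang \cite{LW} gave a concise proof, under moment assumptions, through trace formulae. For joint $*$-convergence see \cite{ABM,BBGH,BHS}.

Bose and Vishwakarma \cite{BV} found additional structure in the limits. Under Assumption I, each $*$-limit has the form $(V+\tilde V)/\sqrt2$, where $V$ and $\tilde V$ are both complex Gaussian for $T_n$, both Gaussian for $T_{s,n}$, and both symmetrized Rayleigh for $H_n$. Their joint moments are finite sums of integrals and are dominated by Gaussian moments. This is the theorem we reprove (Theorems 4.1--4.4 of \cite{BV}), along with its consequence for the LSD (Theorem 4.5 there). The proof in \cite{BV} first passes to Gaussian inputs and splits $T_n$ into independent circulant and skew-circulant parts. It then uses limit theorems for twisted circulant, skew-circulant, reverse circulant and left skew-circulant matrices, and a correction of the diagonal in the symmetric case.

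None of these steps is needed if one doubles the matrix. Let $C$ be a $2n\times2n$ circulant whose upper left block is $T_n$, and let $\Sigma=I_n\oplus(-I_n)$. Then
\[
T_n\oplus T_n=\tfrac12\,(C+\Sigma C\Sigma).
\]
The decomposition is thus already present for finite $n$, whatever the law of the inputs, and its two terms have the same $*$-distribution. The circulant embedding is classical. Sen and Vir\'ag \cite{SV1,SV2} used it for random Toeplitz matrices, in the form of a compression of $C$. Extracting diagonal blocks by averaging over sign conjugations is also standard \cite{Bh}. Our contribution is the observation that together they yield the theorem of \cite{BV}.

In Section \ref{sec2}, we compute the joint limit of circulant and diagonal matrices. The count is the usual one of the moment method, and is closest to those in \cite{LW,ABM} and \cite[Section 2]{BV}. We carry it out once, on a cyclic group. In Section \ref{sec31}, we apply the doubling identity to the three ensembles and to independent copies of each. In Section \ref{sec32}, we obtain the a.s.\ LSDs for iid inputs with mean zero and variance one. There the customary fourth moment count is replaced by convex concentration, as Guionnet and Zeitouni \cite{GZ} did for Wigner matrices and Meckes \cite{Me} for circulants. The Appendix, which the proofs do not need, checks that our pairs $(V,\tilde V)$ have the same $*$-distribution as those of \cite{BV}. We neither use nor reprove the results of \cite{BV} on skew-circulant spectra.

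\section{Joint $*$-convergence of circulant and diagonal matrices}\label{sec2}

Index rows and columns by $\mathbb Z_m$, and let $\mathbb T=\mathbb R/\mathbb Z$. The \emph{normalized circulant} with input $c:\mathbb Z_m\to\mathbb C$ is $X=m^{-1/2}((c(j-i)))$. Circulants commute, and $X^*$ is the normalized circulant with input $k\mapsto\overline{c(-k)}$. For a bounded $f:\mathbb T\to\mathbb C$ with finitely many discontinuities, put $D(f)=\mathrm{diag}(f(j/m))_{j\in\mathbb Z_m}$.

Consider normalized circulants $X_1,\dots,X_p$, not necessarily distinct, with random inputs $c_1,\dots,c_p$ that may depend on $m$.
\vskip5pt

\noindent\textbf{Assumption II}. The $c_r(k)$ have mean zero, and their absolute moments of each order are bounded uniformly in $k$ and $m$. The vectors $(c_r(k),c_r(-k))_{r\le p}$, $0\le k\le m/2$, are independent. There are constants $\kappa_{rs}$ such that $\E[c_r(k)c_s(-k)]=\kappa_{rs}$ whenever $k\ne-k$.
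\vskip5pt

Let $\mathcal P_2(p)$ be the set of pair partitions of $\{1,\dots,p\}$, which is empty for odd $p$. Each $\gamma\in\mathcal P_2(p)$ defines a closed random walk on $\mathbb T$,
\[
W_r=W_0+\xi_1+\dots+\xi_r,\qquad 0\le r\le p.
\]
Here $\xi_s=-\xi_r$ for each pair $\{r,s\}\in\gamma$, while $W_0$ and the first steps of the pairs are independent and uniform. Expectation for this walk, written $\E_\gamma$, is an integral over $[0,1]^{p/2+1}$.

\begin{theorem}\label{thm21}
Let $Q=X_1D(f_1)\cdots X_pD(f_p)$, $p\geq1$. Under Assumption II,
\begin{equation}\label{eq:main}
\lim_{m\to\infty}\varphi_m(Q)=\sum_{\gamma\in\mathcal P_2(p)}\ \prod_{\{r,s\}\in\gamma}\kappa_{rs}\ \cdot\ \E_\gamma\prod_{r=1}^pf_r(W_r).
\end{equation}
If $p$ is odd, then also $\varphi_m(QP)\to0$ for non-random matrices $P$ whose entries have modulus at most $1$.
\end{theorem}

\begin{proof}
For $j\in\mathbb Z_m$ and $k\in\mathbb Z_m^p$, write $j_r=j+k_1+\dots+k_r$. Multiplying out,
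\begin{equation}\label{eq:trace}
\varphi_m(QP)=m^{-p/2}\sum_{k\in\mathbb Z_m^p}\E\Big[\prod_{r=1}^pc_r(k_r)\Big]\cdot\frac1m\sum_{j\in\mathbb Z_m}P_{j_p,j}\prod_{r=1}^pf_r(j_r/m).
\end{equation}
The terms of the sum over $k$ are uniformly bounded, so any $o(m^{p/2})$ of them may be ignored.

Partition $\{1,\dots,p\}$ by putting $r$ and $s$ in one block when $k_s=\pm k_r$. If some block is a singleton, the expectation is zero. Only $O(m^{(p-1)/2})$ tuples $k$ have fewer than $p/2$ blocks. So only tuples whose blocks form a pair partition $\gamma$ matter. This settles odd $p$.

Now let $p=2q$ and $P=I$, so that only tuples with $k_1+\dots+k_p=0$ contribute. If $k_s=k_r$ on some pair, this equation determines $2k_r$ from the other pairs, leaving at most two values of $k_r$. There are $O(m^{q-1})$ such tuples. In the remaining ones, $k_s=-k_r\neq k_r$ on every pair, and the expectation is $\prod_{\{r,s\}\in\gamma}\kappa_{rs}$.

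Conversely, the $m^q$ tuples with $k_s=-k_r$ on every pair of $\gamma$ all have sum zero, and all but $O(m^{q-1})$ of them are of this remaining kind. Hence, up to $o(1)$, the contribution of $\gamma$ is $\prod\kappa_{rs}$ times the average of $\prod_rf_r(j_r/m)$ over $j$ and these $m^q$ tuples. This average is a Riemann sum for $\E_\gamma\prod_rf_r(W_r)$. It converges because the integrand is bounded and is continuous off finitely many hyperplanes.
\end{proof}

Whenever $\varphi_m$ converges on all monomials in some sequences of matrices, we realize the limit as follows. Let $\mathcal A$ be the unital $*$-algebra generated by the sequences themselves, with termwise operations, and let $\varphi=\lim\varphi_m$. Then $\varphi$ is tracial, and identities between the matrices hold in $\mathcal A$.

\begin{corollary}\label{cor21}
Let $X^{(1)},\dots,X^{(\ell)}$ be independent normalized circulants. Suppose their inputs have mean zero and uniformly bounded moments of each order, with $\E|c(k)|^2=1$ for $k\ne-k$. Suppose also that one of the following holds for all $\ell$ inputs:

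\noindent(i) the $c(k)$, $k\in\mathbb Z_m$, are independent (and possibly complex);

\noindent(ii) $c(k)=c(-k)$ is real, and the $c(k)$, $0\le k\le m/2$, are independent.

\noindent Then the $X^{(a)}$ converge in $*$-distribution, jointly with any matrices $D(f)$. Their limits are independent standard complex Gaussian in case (i), and independent standard Gaussian in case (ii).
\end{corollary}

\begin{proof}
Any list $X_1,\dots,X_p$ drawn from the $X^{(a)}$ and their adjoints satisfies Assumption II, with $\kappa_{rs}=1$ if $X_s$ is the adjoint of $X_r$, and $\kappa_{rs}=0$ otherwise. After a cyclic rotation, every monomial is either of the form $Q$ or a single $D(f)$, and $\varphi_m(D(f))\to\int f$. This gives the convergence. The limits of the circulants and their adjoints commute. When all $f_r=1$, \eqref{eq:main} is Isserlis' formula for the stated Gaussian family.
\end{proof}

\begin{remark}\label{rem21}
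Let $\{u\}$ denote the fractional part of $u$. The choice $f(u)=e^{\iota\theta\{u\}}$ gives the matrix $D_m(\theta)$ of \cite{BV}, and case (i) allows the twisted inputs $x_ke^{\iota\pi k/m}$. So the corollary contains the convergence statements in Theorems 2.1 and 2.2 and Corollary 2.1 of \cite{BV}, without the Gaussian assumption.

With $f_r(u)=e^{\iota\theta l_r\{u\}}$, $l_r\in\mathbb Z$, \eqref{eq:main} is a corrected form of the integral formula (2.15) of \cite{BV}. As printed, that formula has an extra indicator for crossing partitions, which forbids indices to wrap around modulo $m$. It must be dropped: at $\theta=0$ it would give $\varphi(N^2N^{*2})=1+2/3$ for a standard complex Gaussian $N$, instead of $2$.
\end{remark}

\section{Toeplitz and Hankel matrices: $*$-limits and LSD}

\subsection{The $*$-limits}\label{sec31}

Let $\chi=1$ on $[0,1/2)$ and $\chi=-1$ on $[1/2,1)$. For $m=2n$ we have $D(\chi)=\Sigma=I_n\oplus(-I_n)$.

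\begin{lemma}\label{lem31}
Let $T=((\tau_{j-i}))$ be an $n\times n$ Toeplitz matrix. Let $X$ be the normalized circulant of order $2n$ with input $c(k)=\tau_k$ for $|k|<n$, and $c(n)=0$. Then
\begin{equation}\label{eq:double}
n^{-1/2}\,(T\oplus T)=(X+\Sigma X\Sigma)/\sqrt2 .
\end{equation}
\end{lemma}

\begin{proof}
Both diagonal blocks of $X$ equal $(2n)^{-1/2}T$. Conjugation by $\Sigma$ fixes them and changes the sign of the other two blocks.
\end{proof}

\begin{theorem}\label{thm31}
Let $A_n^{(1)},\dots,A_n^{(\ell)}$ be independent matrices satisfying Assumption I, all of type $T_n$, all of type $T_{s,n}$, or all of type $H_n$. There is a tracial NCP containing variables $V_1,\dots,V_\ell$ and a self-adjoint unitary $\sigma$ such that, in $*$-distribution,
\[
\big(n^{-1/2}A_n^{(a)}\big)_{a\le\ell}\ \longrightarrow\ \big((V_a+\tilde V_a)/\sqrt2\big)_{a\le\ell},\qquad \tilde V_a=\sigma V_a\sigma .
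\]
Each of the two families $(V_a)$ and $(\tilde V_a)$ consists of

\noindent(i) independent standard complex Gaussian variables, for $T_n$;

\noindent(ii) independent standard Gaussian variables, for $T_{s,n}$;

\noindent(iii) half-independent standard symmetrized Rayleigh variables, for $H_n$.

\noindent To describe the joint moments, choose letters $v_1,\dots,v_p$ among the $V_a,V_a^*$ and a set $B\subset\{1,\dots,p\}$. Put $w_r=\sigma v_r\sigma$ for $r\in B$, and $w_r=v_r$ otherwise. Then
\begin{equation}\label{eq:mixed}
\varphi(w_1\cdots w_p)=\sum_{\gamma}\E_\gamma\prod_{r\in B}\chi(W_{r-1})\chi(W_r).
\end{equation}
The sum is over the \emph{admissible} $\gamma\in\mathcal P_2(p)$: every pair $\{r,s\}$ must have $v_s=v_r^*$, and in case (iii) also $s-r$ odd. In particular, $|\varphi(w_1\cdots w_p)|$ is at most $\#\mathcal P_2(p)$, the $p$th moment of $N(0,1)$.
\end{theorem}

\begin{proof}
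The map $A\mapsto A\oplus A$ preserves all $*$-moments, so we may work with the doubled matrices. In each case $\sigma$ is the limit of $\Sigma$. Conjugation by $\sigma$ is a $*$-automorphism preserving $\varphi$, so $(\tilde V_a)$ inherits the stated properties from $(V_a)$.
\vskip5pt

\noindent(i), (ii) Let $X^{(a)}$ be the circulant that Lemma \ref{lem31} attaches to $A_n^{(a)}$. These circulants fall under case (i), respectively (ii), of Corollary \ref{cor21}. So they converge jointly with $\Sigma$ to variables $V_a$ of the stated kind, and \eqref{eq:double} identifies the limit of $n^{-1/2}A_n^{(a)}$.

For \eqref{eq:mixed}, let $e_r$ be the indicator of $r\in B$ and put $e_{p+1}=e_1$. Apply \eqref{eq:main} with $f_r=\chi^{e_r+e_{r+1}}$, and use $W_p=W_0$.
\vskip5pt

\noindent(iii) Let $J_n$ be the permutation matrix of $j\mapsto n-1-j$. Then $H_nJ_n$ is a Toeplitz matrix with independent inputs $\tau_k=x_{n-1-k}$. Let $X^{(a)}$ be the circulant attached to $A_n^{(a)}J_n$; these circulants fall under Corollary \ref{cor21}(i).

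The matrix $J=J_n\oplus J_n$ represents the reflection $j\mapsto n-1-j$ of $\mathbb Z_{2n}$. Therefore
\begin{equation}\label{eq:J}
J^2=I,\qquad J\Sigma=\Sigma J,\qquad JX=X^*J\quad\text{for every real circulant }X.
\end{equation}
So $R^{(a)}=X^{(a)}J$ is self-adjoint, and multiplying \eqref{eq:double} on the right by $J$ gives
\[
n^{-1/2}\big(A_n^{(a)}\oplus A_n^{(a)}\big)=\big(R^{(a)}+\Sigma R^{(a)}\Sigma\big)/\sqrt2 .
\]
Take a monomial in $\Sigma$ and the $R^{(a)}$, with $p$ factors of the latter kind, and move every $J$ to the right using \eqref{eq:J}. The odd-numbered factors $R^{(a)}$ become $X^{(a)}$, the even-numbered ones become $X^{(a)*}$, and $J^p$ is left at the end. For odd $p$, the limit is zero by the last assertion of Theorem \ref{thm21}. For even $p$, we have a monomial of the kind treated in (i), with stars at the even positions. Thus the $R^{(a)}$ converge jointly with $\Sigma$ to self-adjoint variables $V_a$, and \eqref{eq:mixed} holds.

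The product $R^{(a)}R^{(b)}R^{(c)}=X^{(a)}X^{(b)*}X^{(c)}J$ is symmetric in $a$ and $c$. Since $(R^{(a)})^2=X^{(a)}X^{(a)*}$, the $V_a^2$ are distributed as the squared moduli of independent standard complex Gaussians. They are therefore independent, with $\varphi(V_a^{2q})=q!$. Finally, an admissible $\gamma$ exists only if each $V_a$ occupies as many odd positions as even ones.
\end{proof}

\subsection{The LSD of the symmetric ensembles}\label{sec32}

We use Talagrand's inequality \cite{Tal} in the form given in \cite[Theorem 2.1.13]{Tao}. There are absolute constants $b_1,b_2>0$ such that, if $x\in\mathbb R^d$ has independent coordinates bounded in modulus by $K$, and $g:\mathbb R^d\to\mathbb R$ is convex and $L$-Lipschitz for the Euclidean norm, then
\begin{equation}\label{eq:tal}
\mathbb P\big(|g(x)-\E g(x)|\ge\varepsilon\big)\le b_1\exp\big(-b_2\varepsilon^2/(KL)^2\big),\qquad\varepsilon>0.
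\end{equation}

\begin{theorem}\label{thm32}
Let the $x_k$ be real and iid with mean $0$ and variance $1$. The ESDs of $n^{-1/2}T_{s,n}$ and $n^{-1/2}H_n$ converge weakly a.s. In each case the limit is the unique probability law $\nu$ having the moments of $(V_1+\tilde V_1)/\sqrt2$, with $V_1,\tilde V_1$ as in Theorem \ref{thm31}(ii) and (iii), respectively.
\end{theorem}

\begin{proof}
Write $M_n(x)$ for either scaled matrix. It is linear in $x=(x_0,\dots,x_{2n-2})$. For $t\in\mathbb R$, set
\[
g_n(t,x)=\int(\lambda-t)_+\,\mu(M_n(x))(d\lambda)=\max_{P}\ n^{-1}\Tr\big[P(M_n(x)-tI)\big],
\]
where $P$ runs over orthogonal projections. Each input fills at most $2n$ entries, so the Frobenius norms satisfy $\|M_n(x)\|_F\le\sqrt2\,|x|$ and $\|P\|_F\le\sqrt n$. Hence $g_n(t,\cdot)$ is a maximum of affine $\sqrt{2/n}$-Lipschitz functions. It is therefore convex and $\sqrt{2/n}$-Lipschitz.

Suppose first that the inputs are bounded. By Theorem \ref{thm31}, the moments of $\E\mu(M_n)$ converge to those of $(V_1+\tilde V_1)/\sqrt2$. These do not depend on the input law, and are bounded by the moments of $N(0,2)$. By Carleman's criterion they determine a unique law $\nu$, and $\E\mu(M_n)\to\nu$ weakly. As the second moments are bounded, $\E g_n(t,x)\to g(t):=\int(\lambda-t)_+\,\nu(d\lambda)$. Now \eqref{eq:tal} and the Borel--Cantelli lemma give $g_n(t,x)\to g(t)$ a.s.

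For general inputs, fix $\varepsilon>0$. Truncating, centering and rescaling gives bounded iid variables $y_k=\psi(x_k)$ with mean $0$, variance $1$ and $\E(x_0-y_0)^2\le\varepsilon^2$. By the Lipschitz bound and the strong law of large numbers,
\[
\limsup_n|g_n(t,x)-g_n(t,y)|^2\le\lim_n\frac2n\sum_{k=0}^{2n-2}(x_k-y_k)^2\le4\varepsilon^2\quad\text{a.s.}
\]
Let $\varepsilon\to0$ along a sequence. It follows that, a.s., $g_n(t,x)\to g(t)$ for all rational $t$.

For $t<t'$, the function $[(\lambda-t)_+-(\lambda-t')_+]/(t'-t)$ lies between the indicators of $[t',\infty)$ and $(t,\infty)$. Taking rational $t,t'$ just below and just above a continuity point of $\nu$ shows that the distribution functions converge at that point.
\end{proof}

\begin{remark}
As a check, we compute the fourth moments from \eqref{eq:mixed}, writing $V=V_1$. Monomials with an odd number of factors $\tilde V$ have moment zero, and $\varphi(V^2\tilde V^2)=1$ in both symmetric cases. Only the crossing partition can contribute to $\varphi(V\tilde VV\tilde V)$. Since $\int_0^1\chi(u)\chi(u+v)\,du=1-4|v|$ for $|v|\le1/2$, its integral is $\int_{-1/2}^{1/2}(1-4|v|)^2dv=1/3$. This partition is admissible for $T_{s,n}$ but not for $H_n$. The fourth moments of the two LSDs are therefore $\frac14(3+3+4+\frac23)=\frac83$ and $\frac14(2+2+4)=2$, which are the known values.
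\end{remark}

\appendix
\section{Agreement with the variables of Bose and Vishwakarma}

Let $d(u)=e^{\iota\pi\{u\}}$. In the non-symmetric case, the two summands in \cite{BV} are the limits of $X$ and $S=D(d)X'D(d)^*$. Here $X$ and $X'$ are independent normalized circulants of order $n$, the inputs of $X'$ being twisted as in Remark \ref{rem21}, so that $S$ is a real skew-circulant. By \eqref{eq:main}, a monomial with $S$ or $S^*$ at the positions in $B$, and $X$ or $X^*$ elsewhere, has limit
\begin{equation}\label{eq:BV}
\sum_\gamma\E_\gamma\prod_{r\in B}d(W_{r-1})\overline{d(W_r)}.
\end{equation}
The sum is over those $\gamma$ that pair starred with unstarred letters and have no pair joining $B$ to its complement.

We claim that \eqref{eq:BV} equals \eqref{eq:mixed}. Since $\chi(u)=e^{2\pi\iota u}\,\overline{d(2u)}$ is real,
\[
\chi(W_{r-1})\chi(W_r)=e^{2\pi\iota\xi_r}\,d(2W_{r-1})\overline{d(2W_r)} .
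\]
Suppose a pair of $\gamma$ joins $B$ to its complement. Adding $1/2$ to both of its steps preserves the law of the walk, fixes every $2W_r$, and changes the sign of the integrand in \eqref{eq:mixed}. So this $\gamma$ contributes zero. For any other $\gamma$, the factors $e^{2\pi\iota\xi_r}$ cancel in pairs, and $(2W_r)_r$ has the same law as $(W_r)_r$. This proves the claim.

In the symmetric Toeplitz case, \cite{BV} uses the limits of $(X+X^*)/\sqrt2$ and $(S+S^*)/\sqrt2$. On expanding a monomial of degree $p$, each $\gamma$ is admissible for $2^{p/2}$ placements of the stars. This cancels the normalization and gives \eqref{eq:mixed} in case (ii). In the Hankel case, \cite{BV} uses the limits of $XJ_n$ and $SJ_n$. Moving the factors $J_n$ to the right, as in the proof of Theorem \ref{thm31}, gives \eqref{eq:mixed} in case (iii). Thus in all three cases the pairs have the same $*$-distribution, and their joint moments are sums of the integrals described in Remark \ref{rem21}, with $\theta=\pi$.

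\end{document}
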